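\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\F}{\mathcal F}
\newcommand{\Nav}{\mathcal N}
\newcommand{\Lie}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Res}{Res}

\title{Exact controllability at polynomial cost for the Boussinesq system with linear Navier boundary condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Boussinesq system in a smooth bounded domain of dimension two or three, with a linear Navier friction law and insulated walls. We prove that every state of finite energy can be driven exactly to any smooth uncontrolled trajectory in any small time $T$, at a cost bounded by a \emph{polynomial} in $1/T$ and in the norm of the state. The controls act in an arbitrary nonempty open set. If this set is not dense, the cost for the system linearized at rest is at least $e^{c/T}$. The only control is a heat source, except in three--dimensional domains of revolution about a vertical axis, where one horizontal force component is added. In dimension three the controlled solution is a weak solution, not known to be unique.
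\end{abstract}

\section{Introduction}

A heat source placed in a viscous fluid acts on it by conduction and through the currents set up by buoyancy. Conduction alone is an exponentially expensive way of controlling the temperature in a short time $T$. We show that, for the Boussinesq system with Navier--slip walls, convection lowers the cost of controlling the whole state to a power of $1/T$.

Throughout, $\Omega\subset\R^N$, $N\in\{2,3\}$, is a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outward normal $n$, and $\omega\subset\Omega$ is a nonempty open set. The friction is given by a smooth field $A$ of symmetric matrices on $\Gamma$, with no sign condition. We write $Dy=\nabla y+\nabla y^t$ and $\Nav y=(Dy\,n+Ay)_{tg}$, where $tg$ denotes the tangential part. The system is
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t-\Delta y+(y\cdot\nabla)y+\nabla p=\theta e_N+u,\quad \nabla\cdot y=0&\text{in }\Omega\times(0,T),\\
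\theta_t-\Delta\theta+y\cdot\nabla\theta=v&\text{in }\Omega\times(0,T),\\
y\cdot n=0,\quad \Nav y=0,\quad \partial_n\theta=0&\text{on }\Gamma\times(0,T).
\end{array}\right.
\end{equation}
Here $y$ is the velocity, $\theta$ is the temperature and $e_N$ is the vertical unit vector. The controls $u$ and $v$ vanish outside $\omega$.

With Dirichlet conditions, local exact controllability to trajectories by $N+1$ scalar controls is due to Guerrero \cite{Gue}. The number of controls was reduced to $N-1$ in \cite{FGIP}, under a geometric condition, and in \cite{Car}, for targets with zero velocity. Montoya \cite{Mon} obtained the latter result for nonlinear Navier conditions. He asked about targets with nonzero velocity and about global results. For the three--dimensional Navier--Stokes system, Coron and Lissy \cite{CL} proved local null controllability with one scalar control.

For large data and Navier conditions, the work of Coron \cite{Cor} led to the global exact controllability theorem of Coron, Marbach and Sueur \cite{CMS}, extended to the Boussinesq system in \cite{CFLMS}. There, all the components are controlled on a set meeting every component of the boundary. Global approximate controllability by a temperature control holds on the two--dimensional torus and in a channel \cite{NR,Ris}. Recently, global exact controllability of the Navier--Stokes system with no--slip walls was proved by Huang, Liu and Zhuo \cite{HLZ}; see also \cite{ST}. One scalar force suffices: this is proved in \cite{HLZZ}, where it is credited to Liao, L\"u, Wang and Zhang. These global theorems do not estimate the cost as $T\to0$.

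The known estimates for small $T$ are exponential. The cost is $e^{C/T}$ for the Stokes system \cite{CSL}. Hern\'andez-Santamar\'{\i}a \cite{HS} obtained the same bound for the Boussinesq system with Dirichlet conditions, small data and $N-1$ controls. It is known that a strong drift can lower the cost for linear transport--diffusion equations and for the Burgers equation \cite{CG,GG}. We know of no polynomial bound for the Navier--Stokes or Boussinesq system in a container with a localized control.

We will use the spaces
\[
H=\{y\in L^2(\Omega)^N:\ \nabla\cdot y=0,\ y\cdot n=0\text{ on }\Gamma\},\qquad \HH=H\times L^2(\Omega),\qquad \VV=\HH\cap H^1(\Omega)^{N+1}.
\]
The $L^2(\Omega)$ norm and scalar product are $\|\cdot\|$ and $(\cdot,\cdot)$. For $Z=(y,\theta)\in\VV$ we set
\[
\|Z\|_1^2=\tfrac12\|Dy\|^2+\int_\Gamma Ay\cdot y+\|\nabla\theta\|^2+c_0\|Z\|^2 .
\]
The constant $c_0$ is so large that $\|\cdot\|_1$ dominates $\|\cdot\|$ and, by Korn's inequality, is equivalent to the $H^1$ norm. Weak solutions are understood in the sense of Leray (see Section~\ref{sec2}). They are unique if $N=2$.

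We say that $\Omega$ is \emph{axisymmetric} if $N=3$ and $\Omega$ is invariant under all rotations about some vertical line. Controls $(u,v)$ are called \emph{reduced} if they vanish outside $\omega$ and
\[
u\equiv0\ \text{ if $\Omega$ is not axisymmetric},\qquad u=(u_1,0,0)\ \text{ if $\Omega$ is axisymmetric}.
\]
Some exception is unavoidable: if $\Omega$ is axisymmetric, $A=0$ and $u=0$, the angular momentum about the axis is conserved.

The first main result is an approximate controllability estimate which is polynomial in the time, the accuracy and the size of the data.

\begin{theorem}\label{thA}
There is $K=K(\Omega,\omega,A)$ with the following property. Let $R\ge2$ and $0<\tau\le R^{-K}$, and let $Z_0,Z_1\in\VV$ satisfy $\|Z_0\|_1,\|Z_1\|_1\le R$. Then there are reduced controls and a weak solution $Z=(y,\theta)$ of \eqref{sys} on $[0,\tau]$ such that
\[
Z(0)=Z_0,\qquad \|Z(\tau)-Z_1\|\le 1/R,\qquad \|(u,v)\|_{L^\infty(0,\tau;L^2(\omega))}\le\tau^{-K}.
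\]
\end{theorem}

The second one is the purpose of the paper.

\begin{theorem}\label{thB}
There is $K=K(\Omega,\omega,A)$ with the following property. Let $0<T_0\le1$ and let $\overline Z=(\overline y,\overline\theta)\in C^\infty(\overline\Omega\times[0,T_0])$ solve \eqref{sys} with $u=0$ and $v=0$. There is $C=C(\Omega,\omega,A,\overline Z)$ such that, for every $T\in(0,T_0]$ and every $Z_0\in\HH$, there are reduced controls and a weak solution $Z$ of \eqref{sys} with
\[
Z(0)=Z_0,\qquad Z(T)=\overline Z(T),\qquad
\|(u,v)\|_{L^\infty(0,T;L^2(\omega))}\le C\Big(\frac{1+\|Z_0\|}{T}\Big)^{K}.
\]
\end{theorem}

An elementary argument shows that a power of $1/T$ is necessary, and that the gain is a nonlinear effect.

\begin{proposition}\label{lower}
Fix $\overline Z$ and $Z_0=(y_0,\theta_0)$ as above, with $\theta_0\ne\overline\theta(0)$ in $L^2(\Omega\setminus\overline\omega)$. There is $c>0$ such that, for small $T$, any controls supported in $\omega$ which steer $Z_0$ to $\overline Z(T)$ have norm at least $cT^{-3/2}$ in $L^\infty(0,T;L^2(\omega))$. If $\overline Z=0$ and \eqref{sys} is replaced by its linearization at $0$, their norm is at least $e^{c/T}$.
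\end{proposition}

For linear friction, Theorem~\ref{thB} answers the two questions of \cite{Mon} recalled above. The nonlinear friction laws of \cite{Mon} are not covered. If $N=3$, both theorems assert the existence of one controlled weak solution, as in \cite{CMS,CFLMS}. The exponent $K$ is not optimized.

The proof rests on three observations. First, all the fluid at distance at least $r$ from the wall can be carried through $\omega$ by $O(\log(1/r))$ fixed potential flows. The deformation is then polynomial in $1/r$. Second, we run these flows at a geometrically increasing speed and then retrace them. The boundary layer cancels to leading order and is stable up to a polynomial factor, although it is never controlled. This gives Theorem~\ref{thA}. Third, it is enough to cancel exactly the modes below a polynomial frequency. The remaining modes become exponentially small at no cost, and a local result finishes the proof.

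Several tools are borrowed. The return method with potential flows is Coron's \cite{Cor}. The boundary layer equation is that of \cite{IS}, and the idea of making the layer decay through vanishing moments is used in \cite{CMS}. A compactly supported increment is transported along a retraced flow in \cite{HLZ}. The generation of missing force directions by oscillations, and the use of degree theory to control a projection, go back to \cite{AS,Shi}. Intermittent time profiles come from convex integration \cite{ChL}. The use of wall traces in Lemma~\ref{alg} and the superlinear iteration of Section~\ref{sec4} have close analogues in \cite{HLZ,HLZZ}. Lemma~\ref{cone} is a finite--time form of the squeezing property \cite{FST}.

\section{Weak solutions and reduction of the number of controls}\label{sec2}

After a translation, we fix open cubes $\omega_0\Subset\omega_1$ centred at $0$ with $10\,\omega_1\Subset\omega$. Let $d$ be the distance to $\Gamma$ and $\Gamma_\varrho=\{d=\varrho\}$. Uniformly for small $\varrho\ge0$,
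\begin{equation}\label{trace}
\|g\|_{L^2(\Gamma_\varrho)}^2\le C\|g\|\,\|g\|_{H^1}.
\end{equation}
In Sections~\ref{sec2} and~\ref{sec3}, constants depend only on $\Omega,\omega,A$. All physical time intervals have length at most $1$. Given a parameter $M\ge2$, a function is \emph{$M$--tame} if, for every $k$, its $C^k$ norm in all variables is at most $M^{C_k}$, with $C_k$ independent of the parameters.

We identify vector fields with one--forms, and write $\equiv$ for equality modulo gradients. In both dimensions we set $\curl a\times b=(b\cdot\nabla)a-\sum_ib_i\nabla a_i$. Then
\[
(a\cdot\nabla)a\equiv\curl a\times a,\qquad \Lie_Ua:=(U\cdot\nabla)a+\textstyle\sum_ia_i\nabla U_i\equiv\curl a\times U .
\]
The Leray projection is denoted by $P$, and $P(y,\theta)=(Py,\theta)$. The Neumann function of $-\Delta$ is denoted by $\mathcal G(x,x')$. It is smooth on $\overline\Omega\times\overline\Omega$ off the diagonal.

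Let $\mathcal A$ be the self--adjoint operator in $\HH$ associated with $\|\cdot\|_1^2$, and let $\Pi_\Lambda$ be its spectral projector onto the eigenvalues $\le\Lambda$. Elliptic regularity gives $\|Z\|_{H^{2k}}\le C_k\|\mathcal A^kZ\|$. With a source $\F=(F,f)$ in place of $(u,v)$, system \eqref{sys} reads
\begin{equation}\label{abs}
Z_t+\mathcal AZ+B(Z,Z)=\mathcal CZ+P\F,
\end{equation}
where $B(Z,Z')=P((y\cdot\nabla)Z')$ and $\mathcal CZ=c_0Z+P(\theta e_N,0)$.

A \emph{weak solution} on $[t_0,t_1]$ is a solution $Z\in C_w([t_0,t_1];\HH)\cap L^2(t_0,t_1;\VV)$ of \eqref{abs} such that
\[
\tfrac12\tfrac{d}{dt}\|Z\|^2+\|Z\|_1^2\le(\mathcal CZ+\F,Z).
\]
This and the similar inequalities below are meant in integrated form on $[s,t]$, for $s=t_0$ and almost every $s$, and for all $t\ge s$. They can be multiplied by increasing exponential weights. Galerkin's method produces weak solutions, and weak solutions can be concatenated.

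Let $\widehat Z=(Y,\Theta)$ be smooth, with $Y(t)\in H$. Its residual is $\Res(\widehat Z,\F)=\|e\|_{L^1(t_0,t_1)}+\|e_\Gamma\|_{L^{4/3}(t_0,t_1)}$, where
\[
e=\big\|P\big(\widehat Z_t-\Delta\widehat Z+(Y\cdot\nabla)\widehat Z-(\Theta e_N,0)-\F\big)\big\|,\qquad
e_\Gamma=\|(\Nav Y,\partial_n\Theta)\|_{L^2(\Gamma)}.
\]

\begin{lemma}\label{stab}
Write $\widehat Z=\widehat Z_1+\widehat Z_2$ and set $\mathcal I=\int_{t_0}^{t_1}(\|\nabla\widehat Z_1\|_\infty+\|\widehat Z_2\|_\infty^2)\,dt$. Every weak solution with source $\F$ satisfies
\[
\|Z-\widehat Z\|_{L^\infty(\HH)\cap L^2(\VV)}\le Ce^{C\mathcal I}\big(\|(Z-\widehat Z)(t_0)\|+\Res(\widehat Z,\F)\big).
\]
\end{lemma}

\begin{proof}
Let $z=Z-\widehat Z$. The energy inequality, the equation tested against $\widehat Z$, and \eqref{trace} give
\[
\tfrac12\tfrac d{dt}\|z\|^2+\|z\|_1^2\le C\|z\|^2+|(B(z,\widehat Z),z)|+e\|z\|+Ce_\Gamma\|z\|^{1/2}\|z\|_1^{1/2}.
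\]
Integrating by parts in the term containing $\widehat Z_2$, we have
$|(B(z,\widehat Z),z)|\le\|\nabla\widehat Z_1\|_\infty\|z\|^2+C\|\widehat Z_2\|_\infty\|z\|\|z\|_1$. By the inequalities of Young and Gronwall, the norm $S$ to be estimated satisfies
\[
S^2\le Ce^{C\mathcal I}\big(\|z(t_0)\|^2+\|e\|_{L^1}S+\|e_\Gamma\|_{L^{4/3}}^{4/3}S^{2/3}\big).\qedhere
\]
\end{proof}

Let $E=\operatorname{span}(e_1,e_3)$ if $\Omega$ is axisymmetric, and $E=\R e_N$ otherwise. A source $\F=(F,f)$ is \emph{admissible} if it is of class $C^2$, is supported in $\omega$, vanishes at both ends of the time interval, and $F$ takes its values in $E$.

\begin{lemma}\label{conv}
Let $Z$ be a weak solution with an admissible source $\F$. Then \eqref{sys} has a weak solution with the same initial and final states, for reduced controls such that
\[
\|(u,v)\|_{L^\infty(L^2)}\le C\|\F\|_{C^2}\big(1+\|Z(t_0)\|+\|\F\|_{C^2}\big).
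\]
\end{lemma}

\begin{proof}
Let $\vartheta=F_N$. Then $(y,\theta+\vartheta)$ solves \eqref{sys} with
\[
u=F-\vartheta e_N,\qquad v=f+\vartheta_t-\Delta\vartheta+y\cdot\nabla\vartheta .
\]
Its energy inequality follows from that of $Z$ and from the heat equation tested against $\vartheta$. The bound follows from the energy estimate for $Z$.
\end{proof}

It remains to imitate a general force by $E$--valued ones.

\begin{lemma}\label{alg}
There is an integer $J$ with the following property. Let $F$ be an $M$--tame vector field supported in $\overline\omega_1\times[t_0+M^{-1},t_1-M^{-1}]$. There are $M$--tame fields $G_0,\dots,G_J\in C_c^\infty(\omega\times(t_0,t_1);E)$ such that, with $w_j=PG_j$,
\begin{equation}\label{algeq}
\Big\|P\Big(F-G_0+\sum_{j=1}^J(w_j\cdot\nabla)w_j\Big)\Big\|\le M^{-1}\qquad\text{for all }t .
\end{equation}
For fixed $M$ and fixed tame bounds, the $G_j$ depend continuously on $F$ in the $C^\infty$ topology.
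\end{lemma}

\begin{proof}
\emph{Step 1. Forces exerted through the wall.} Let $\mathcal K$ be the space of infinitesimal rigid motions that are everywhere orthogonal to $E$. It consists of translations and, if $N=3$ and $\Omega$ is not axisymmetric, of rotations about vertical lines. Hence no $\xi\in\mathcal K\setminus\{0\}$ is tangent to $\Gamma$. Fix such a $\xi$. Since $\int_\Gamma\xi\cdot n=0$, there is $x_0\in\Gamma$ with $\xi\cdot n(x_0)>0$. We claim that
\begin{equation}\label{pos}
\int_\Gamma|a|^2\,\xi\cdot n>0\qquad\text{for some }a=P(\vartheta e_N),\quad\vartheta\in C_c^\infty(\omega_0).
\end{equation}

Put $h_x=\partial_{x_N}\mathcal G(x,\cdot)|_\Gamma$. The trace of $P(\vartheta e_N)$ is $-\int\vartheta(x)\nabla_\Gamma h_x\,dx$, and $x\mapsto\nabla_\Gamma h_x\in L^2(\Gamma)$ is harmonic in $\Omega$. By unique continuation and the Hahn--Banach theorem, the closure of the space of these traces contains $\nabla_\Gamma h_x$ for every $x\in\Omega$.

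As $x\to x_0$, the functions $h_x$ stay bounded in $C^1$ outside every neighbourhood of $x_0$. So \eqref{pos} follows if $\|\nabla_\Gamma h_x\|_{L^2(\Gamma)}\to\infty$. If this failed, $h_x$ would be bounded in $L^2(\Gamma)$ along a sequence. For harmonic $q\in C^\infty(\overline\Omega)$ we have $\partial_Nq(x)=\int_\Gamma h_x\partial_nq$, and we would get $|\partial_Nq(x_0)|\le C\|\nabla q\|_{L^2(\Gamma)}$. For a suitably oriented dipole at $x_0+\varrho\, n(x_0)$, the two sides are of order $\varrho^{-N}$ and $\varrho^{-(N+1)/2}$. This is a contradiction as $\varrho\to0$.

For $a$ of the form in \eqref{pos}, the field $Q(a)=\curl a\times a$ is supported in $\omega_0$, and
\[
(Q(a),\xi)=-\tfrac12\int_\Gamma|a|^2\,\xi\cdot n .
\]
By \eqref{pos}, the functionals $(Q(a),\cdot)$ lie in no closed half--space of $\mathcal K^*$. Finitely many of them, given by $a_1,\dots,a_p$, therefore generate $\mathcal K^*$ as a convex cone. It follows that there are numbers $c_k>0$ and bounded linear forms $\ell_k$ on $L^2(\Omega)^N$ such that $\sum c_kQ(a_k)$ and $F+\sum\ell_k(F)Q(a_k)$ are orthogonal to $\mathcal K$.

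Let $\chi,\chi_1\in C_c^\infty(t_0,t_1)$ be tame, with $\chi=1$ on $[t_0+M^{-1},t_1-M^{-1}]$ and $\chi_1=1$ on the support of $\chi$. Set
\[
w_k=\chi(t)\big(M_1c_k+\ell_k(F(t))\big)^{1/2}a_k,\qquad 1\le k\le p,
\]
where $M_1$ is a power of $M$ for which the radicands are at least $1$. Then $F+\sum Q(w_k)$ is orthogonal to $\mathcal K$. A linear form on the rigid motions which vanishes on $\mathcal K$ is represented by a field in $C_c^\infty(\omega_0;E)$, which can be chosen linearly. Subtracting such a field, we obtain a tame field $F'$, supported in $\overline\omega_1$ and orthogonal to all rigid motions.

\emph{Step 2. Decomposition of $F'$.} By iterated integration, a function of zero mean supported in $\overline\omega_1$ is the divergence of a field supported in $\overline\omega_1$. This operation is linear and bounded in every $C^k$. With summation over repeated indices, write $F'_i=\partial_jT_{ij}$. Since $F'$ has no torque, $T_{ij}-T_{ji}=\partial_kS_{ijk}$ with $S_{ijk}=-S_{jik}$. The tensor
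\[
T_{ij}-\tfrac12\partial_k(S_{ijk}-S_{ikj}-S_{jki})
\]
is symmetric and has divergence $F'$. Modulo gradients, $F'$ is thus a sum of terms $\dv(\phi S)$, with $S$ constant, symmetric and trace free. Moreover,
\[
2\dv(\phi S)=\sum_i\Delta\big(\phi\,(Sx)_i\big)\nabla x_i-\Delta\phi\,\nabla\big(\tfrac12x\cdot Sx\big).
\]
So, modulo gradients, $F'$ is a sum of a fixed number of terms $\Delta\phi\,\nabla q$. Here $q$ is a fixed harmonic polynomial, and $\phi$ is tame, linear in $F'$ and supported in $\overline\omega_1$.

\emph{Step 3. Realization of one term $\Delta\phi\,\nabla q$.} Put $w[\phi]=\Delta\phi\,e_N-\nabla\partial_N\phi$. This equals $P(\Delta\phi\,e_N)$ when $\phi$ has compact support. Choose a harmonic polynomial $\pi$ with $-\partial_N^2\pi=q$. Then $w[\pi]$ is a gradient whose last component is $q$.

Write $x=(x_h,x_N)$. The polynomials $|x_h-c|^{2k}x_N^m$, with $c$ near $0$, span all polynomials, since their span contains the $x_h$--derivatives of $|x_h|^{2k}x_N^m$. Hence $\pi=\sum_l\pi_l$, where $\pi_l$ depends only on $|x_h-c_l|$ and $x_N$. Multiply $\pi_l$ by a cutoff with the same symmetry, equal to $1$ near $\overline\omega_1$ and supported in a cylinder contained in $\omega$. Let $b_l$ be the image of this product under $w[\cdot]$. The horizontal part of $(b_l\cdot\nabla)b_l$ is radial about $c_l$, so it is the horizontal gradient of a function in $C_c^\infty(\omega)$. Modulo gradients, $(b_l\cdot\nabla)b_l$ is therefore a vertical field supported in $\omega$.

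Let $b=\sum_lb_l$ and $w=w[\phi]$. Since $b=w[\pi]$ near the support of $\phi$,
\[
(b\cdot\nabla)w+(w\cdot\nabla)b\equiv\curl(\Delta\phi\,e_N)\times b\equiv(b\cdot\nabla\Delta\phi)\,e_N+\Delta\phi\,\nabla q .
\]
We add to the list of the $w_j$ the fields $M_2\chi_1b_l-M_2^{-1}w$. Modulo gradients, their quadratic terms add up to $-\Delta\phi\,\nabla q$, plus a vertical field supported in $\omega$, plus a fixed multiple of $M_2^{-2}(w\cdot\nabla)w$. We take for $M_2$ a large power of $M$ and collect all the $E$--valued terms in $G_0$. This gives \eqref{algeq}. Every operation used is continuous in $F$.
\end{proof}

The fields $w_j$ will be switched on in short pulses. Fix $\rho\in C_c^\infty(0,1)$ with $\int\rho=0$ and $\int\rho^2=1$. For $\mu\ge J+1$ and $1\le j\le J$, set
\[
\rho_j(t)=\mu^{1/2}\sum_{k\in\mathbb Z}\rho\big(\mu^2(t-k/\mu)-j\big),\qquad \tilde\rho_j(t)=\int_0^t(1-\rho_j^2).
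\]
The $\rho_j$ have disjoint supports, period $1/\mu$, mean $0$ and mean square $1$. On intervals of length at most $1$,
\begin{equation}\label{pulse}
\|\rho_j\|_{L^{4/3}}\le C\mu^{-1/4},\qquad \|\rho_j\|_{L^2}\le C,\qquad\|\rho_j\|_{C^3}\le C\mu^{13/2},\qquad|\tilde\rho_j|\le\mu^{-1}.
\end{equation}
The $k$-th periodic primitive of $\rho_j$ with zero mean is $O(\mu^{-k})$.

\section{A new approximate controllability estimate}\label{sec3}

Theorem~\ref{thA} follows from Lemma~\ref{conv} and the next result, after increasing $K$.

\begin{proposition}\label{approx}
There is $K\ge1$ with the following property. Let $R\ge2$, $0<\tau\le R^{-K}$ and $\|Z_0\|_1,\|Z_1\|_1\le R$. There is an admissible source $\F\in C_c^\infty(\omega\times(0,\tau))$, with $\|\F\|_{C^2}\le\tau^{-K}$, such that \emph{every} weak solution with source $\F$ and $Z(0)=Z_0$ satisfies
\[
\|Z(t)-Z_1\|\le1/R\qquad\text{for all $t\le\tau$ close enough to $\tau$.}
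\]
For fixed $R,\tau,Z_0$, the map $Z_1\mapsto\F\in C^2$ is continuous.
\end{proposition}

\subsection{Transport in a logarithmic number of steps}

Let $\mathcal U=\{PG:\ G\in C_c^\infty(\omega_1)^N\}$. These fields are smooth, solenoidal and tangent to $\Gamma$, and their curl is supported in $\omega_1$. We denote by $e^V$ the time--one map of $V$. We say that a finite sequence $V_1,\dots,V_m$ \emph{visits} $x$ if $e^{V_k}\circ\dots\circ e^{V_1}(x)\in\omega_0$ for some $k\le m$.

\begin{lemma}\label{flush}
There is a finite set $\mathcal U_0\subset\mathcal U$ such that, for every $r\in(0,1/2]$, some sequence in $\mathcal U_0$ of length $m\le C\log(1/r)$ visits every point of $\{d\ge r\}$.
\end{lemma}

\begin{proof}
Let $O\subset\omega_0$ be a ball. For $\sigma\in C_c^\infty(O)$ with zero mean, solve $\Delta h_\sigma=\sigma$, $\partial_nh_\sigma=0$. Writing $\sigma=\dv G$ with $G\in C_c^\infty(O)^N$, we see that $\nabla h_\sigma$ coincides outside $O$ with $-PG\in\mathcal U$.

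\emph{Interior points.} If $x_0\in\Omega\setminus\overline O$, the vectors $\nabla h_\sigma(x_0)$ fill $\R^N$. Otherwise, for some $e\neq0$, the function $e\cdot\nabla_x\mathcal G(x_0,\cdot)$ would be constant in $O$, hence in $\Omega\setminus\{x_0\}$, although it is singular at $x_0$. Since $O$ is arbitrary, $\mathcal U$ spans $\R^N$ at every point of $\Omega$. The orbits in $\Omega$ of the group generated by the $e^V$ are therefore open, and $\Omega$ is a single orbit.

Each point thus has a neighbourhood which is visited by some sequence. Follow each such sequence by its inverse, and concatenate finitely many of them. For any compact set $\mathsf K\subset\Omega$, this gives a sequence $\mathbf s_{\mathsf K}$ which visits every point of $\mathsf K$ and whose total map is the identity.

\emph{Points near the wall.} The traces of the $h_\sigma$, together with the constants, span a dense subspace of $C^2(\Gamma)$. Indeed, let $\ell$ be a functional which annihilates them. The harmonic function $x\mapsto\ell(\mathcal G(x,\cdot))$ is constant in $O$, hence in $\Omega$. So $\ell(h)=0$ whenever $\partial_nh=0$ and $\Delta h\in C_c^\infty(\Omega)$. Approximating $\Delta h$ in $C^{1/2}(\overline\Omega)$, we get $\ell(h)=0$ for all smooth $h$ with $\partial_nh=\Delta h=0$ on $\Gamma$. Every smooth function on $\Gamma$ is the trace of such an $h$, so $\ell=0$.

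Given $x_0\in\Gamma$, we can therefore find $V\in\mathcal U$, equal to $\nabla h$ near $\Gamma$, with $\nabla_\Gamma h(x_0)=0$ and $\nabla^2_\Gamma h(x_0)=-\mathrm{Id}$. The matrix $\nabla V(x_0)$ is symmetric, trace free, and equal to $-\mathrm{Id}$ on the tangent space. In normal coordinates $(x',d)$ centred at $x_0$, the flow of $V$ satisfies
\[
\dot x'=-x'+O(|x'|^2+d^2),\qquad \dot d=d\,\big(N-1+O(|x'|+d)\big).
\]
For small $\varrho$, trajectories can leave the cylinder $\{|x'|<\varrho,\ 0<d<\varrho\}$ only through $\{d=\varrho\}$. Those starting in $\{d\ge r\}$ do so before time $m_0=\lceil2\log(1/r)\rceil$. At the next integer time they lie in a compact subset of $\Omega$ which does not depend on $r$.

Cover $\Gamma$ by the bases of finitely many such cylinders. Let $\mathsf K$ contain the corresponding compact sets and the complement of the cylinders in $\Omega$. The required sequence starts with $\mathbf s_{\mathsf K}$. Then, for each cylinder, it contains $m_0$ copies of $(V,\mathbf s_{\mathsf K})$ followed by $m_0$ copies of $-V$.
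\end{proof}

Fix $\lambda\in C_c^\infty(0,1)$ with integral $1$, and put $V(\sigma)=\sum_{k=1}^m\lambda(\sigma-k+1)V_k$ for $\sigma\in\R$. For a small constant $\gamma>0$, define
\begin{equation}\label{U}
U(s)=-\frac\gamma s\,V(-\gamma\log|s|).
\end{equation}
This field is smooth and odd in $s$. It vanishes for $|s|\ge1$ and for $|s|\le s_0:=e^{-m/\gamma}$. Let $\Phi_s$ be its flow, with $\Phi_{-1}=\mathrm{Id}$. It is the flow of $V$ at time $-\gamma\log|s|$. Hence $\Phi_{-s}=\Phi_s$, and $\Phi_s=\mathrm{Id}$ for $|s|\ge1$. Since $m\le C\log(1/r)$, the maps $U$, $\Phi_s$ and $\Phi_s^{-1}$ are $r^{-1}$--tame, and
\begin{equation}\label{Ubound}
\|U(s)\|_{C^1}\le C/|s|,\qquad\int\|\nabla U\|_\infty\,ds\le C\log(1/r).
\end{equation}
By Gronwall's lemma we can fix $\gamma$, independently of $r$, so that the differential of $\Phi_{s'}\circ\Phi_s^{-1}$ and the Jacobian of its restriction to $\Gamma$ are both bounded by
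\begin{equation}\label{kappa}
\kappa(s,s')=\max\big(|s/s'|,\,|s'/s|\big)^{1/8}.
\end{equation}

\subsection{The boundary layer}

For $s\ge-2$ and $z\ge0$, let $b(s,\cdot,z)$ be the one--form on $\Gamma$, decaying as $z\to\infty$, which solves
\begin{equation}\label{BL}
\partial_sb+\Lie_Ub-z(\dv_\Gamma U)\,\partial_zb=\partial_z^2b,\qquad\partial_zb|_{z=0}=\Nav U,\qquad b=0\ \text{ for }s\le-1 .
\end{equation}
In this equation $\Lie_U$ is the Lie derivative on $\Gamma$. We write $\langle s\rangle=3+s$.

\begin{lemma}\label{layer}
The profile $b$ is smooth, and it is $r^{-1}$--tame for $|s|\le2$. With $M=r^{-C}$, we have
\begin{equation}\label{env}
|\nabla_\Gamma^k\partial_z^jb|\le M\mathcal E\quad(k\le2,\ j\le1),\qquad \mathcal E:=\langle s\rangle^{-3/2}\exp\Big(-\frac z{M\langle s\rangle^{1/2}}\Big).
\end{equation}
Moreover,
\begin{equation}\label{log}
\int_{-2}^\infty\|b(s)\|_\infty^2\,ds\le C\log(1/r).
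\end{equation}
\end{lemma}

The integral in \eqref{log} will be exponentiated, so a polynomial bound would not suffice. This is the reason for the speed chosen in \eqref{U}.

\begin{proof}
For $a\in\Gamma$, let $\mathcal J(s,a)$ be the Jacobian of $\Phi_s|_\Gamma$, and set
\[
\mathsf t(s,a)=\int_0^s\mathcal J(s',a)^2\,ds',\qquad g=\mathcal J\,\Phi_s^*(\Nav U).
\]
The function $\mathcal J$ is even in $s$, while $\mathsf t$ and $g$ are odd. After pulling back by $\Phi_s$ and passing to the variables $(\mathsf t,z\mathcal J)$, equation \eqref{BL} becomes the heat equation on a half--line. With $\mathsf H(t,x)=(4\pi t)^{-1/2}e^{-x^2/4t}$, and omitting $a$, we get
\begin{equation}\label{formula}
\Phi_s^*b(s,\cdot,z)=-2\int_{-1}^s\mathsf H\big(\mathsf t(s)-\mathsf t(s'),\,z\mathcal J(s)\big)\,g(s')\,ds'.
\end{equation}

The quotient $(\mathsf t(s)-\mathsf t(s'))/(s-s')$ and its inverse are tame. So derivatives in $a$, and derivatives in $s$ at fixed $s-s'$, preserve the Gaussian bounds of the kernel up to powers of $1/r$. For $j\le1$, the integral $\int_0^1|\partial_x^j\mathsf H(t,x)|\,dt$ is bounded uniformly in $x>0$. For $s\le2$ this proves \eqref{env}, and the same bound for further derivatives in $(s,a)$. Higher derivatives in $z$ are given by \eqref{BL}.

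For $s\ge2$ we pair $s'$ with $-s'$ in \eqref{formula}. As $g$ is odd, only a difference of two values of $\mathsf H$ appears. By the mean value theorem it is controlled by $\partial_t\mathsf H$, which gives the decay $s^{-3/2}$ in \eqref{env}.

We turn to \eqref{log}, where constants must not depend on $r$. Write $\kappa=\kappa(s,s')$. By \eqref{Ubound} and \eqref{kappa},
\begin{equation}\label{gbound}
|(\Phi_s^{-1})^*g(s')|\le C\mathcal J(s)\,\kappa^2/|s'| .
\end{equation}
If $s'<s$ and $|s'|\ge|s|/2$, then
\[
\mathsf t(s)-\mathsf t(s')\ge c\,\mathcal J(s)^2\kappa^{-2}(s-s').
\]
This is immediate if $s$ and $s'$ have the same sign. Otherwise, integrate $\mathcal J^2$ over $(s',s'/2)$ only. By scaling, these values of $s'$ contribute to $|b(s)|$ at most
\[
C\int_{s'<s,\ |s'|\ge|s|/2}\frac{\kappa^3\,ds'}{|s'|\,(s-s')^{1/2}}\le C|s|^{-1/2}.
\]
They contribute nothing if $s\ge2$.

There remains the range $|s'|<s/2$ when $s>0$, where we pair $s'>0$ with $-s'$. There,
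\[
\mathsf t(s')-\mathsf t(-s')\le C\mathcal J(s)^2\kappa^2s',\qquad\mathsf t(s)-\mathsf t(s')\ge c\,\mathcal J(s)^2s .
\]
Since $|\partial_t\mathsf H|\le Ct^{-3/2}$, the two kernels differ by at most $C\mathcal J(s)^{-1}\kappa^2s's^{-3/2}$. By \eqref{gbound}, this range contributes at most
\[
Cs^{-3/2}\int_0^{\min(1,s/2)}\kappa^4\,ds'\le C\min(s^{-1/2},s^{-1}).
\]

Thus $\|b(s)\|_\infty\le C|s|^{-1/2}$ for $0<|s|\le2$, and $\|b(s)\|_\infty\le C/s$ for $s\ge2$. For $|s|\le s_0$ we have $U=0$, and the maximum principle gives $\|b(s)\|_\infty\le Cs_0^{-1/2}$. The integral in \eqref{log} is therefore at most $C+C\log(1/s_0)$.
\end{proof}

\subsection{Proof of Proposition \ref{approx}}

In this proof, $M$ denotes powers of $R$ whose exponents may increase from line to line, but do not depend on $R$, $\tau$ or $K$. We use the variables
\[
\delta=\tau^2,\qquad s=t/\delta-2,\qquad z=d/\sqrt\delta .
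\]

\emph{Step 1. The transported data.} Let $Z_i^*=\Pi_{\Lambda_0}Z_i$, where $\Lambda_0$ is a power of $R$ fixed in Step~4. These states are $R$--tame, and $\|Z_i-Z_i^*\|\le R\Lambda_0^{-1/2}$. Let $r=cR^{-4}$. Let $\chi_r$ be a tame cutoff supported in $\{d\ge r\}$ and equal to $1$ on $\{d\ge2r\}$. Set $(y^\flat,\theta^\flat)=\chi_r(Z_1^*-Z_0^*)$. If $c$ is small, \eqref{trace} gives
\begin{equation}\label{cut}
\|Z_0^*+(y^\flat,\theta^\flat)-Z_1^*\|\le Cr^{1/2}R\le1/(4R).
\end{equation}

Take $U$, $\Phi$ and $b$ as above for this $r$. Fix a nonnegative $\chi_0\in C_c^\infty((-\frac32,\frac32)\times\omega_1)$ equal to $1$ on $[-\frac54,\frac54]\times\omega_0$. For $d(a)\ge r$, set
\[
\zeta(s,a)=\int_{-2}^s\chi_0(s',\Phi_{s'}(a))\,ds'\Big/\int_{-2}^2\chi_0(s',\Phi_{s'}(a))\,ds' .
\]
Between consecutive steps, the flow rests for a time at least $cs_0$. By Lemma~\ref{flush}, the denominator is therefore at least $1/M$. Define
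\[
X=(\Phi_s^{-1})^*(y_0^*+\zeta y^\flat),\qquad\Theta=(\theta_0^*+\zeta\theta^\flat)\circ\Phi_s^{-1}.
\]
The pair $(X,\Theta)$ is $R$--tame. It equals $Z_0^*$ at $s=-2$, and $Z_0^*+(y^\flat,\theta^\flat)$ for $s\ge2$. Both $(\partial_s+\Lie_U)X$ and $(\partial_s+U\cdot\nabla)\Theta$ are supported in $\{|s|\le\frac32\}\times\overline\omega_1$.

\emph{Step 2. The approximate solution.} Let $\chi(d)$ be a fixed cutoff, supported in a collar of $\Gamma$ and equal to $1$ near $\Gamma$. In normal coordinates $(x',d)$, put
\[
\beta=\delta^{-1/2}\chi(d)\sum_{i<N}b_i(s,x',z)\,\mathrm dx'_i,\qquad Y=\delta^{-1}U+P\beta+PX,\qquad\widehat Z=(Y,\Theta).
\]
The field $\beta$ is tangent to the surfaces $\Gamma_\varrho$. Hence $\dv\beta$ and $(\beta\cdot\nabla)\beta$ involve no normal derivative, and \eqref{env} gives
\begin{equation}\label{beta}
|\beta|+|\dv\beta|\le M\delta^{-1/2}\mathcal E,\qquad|\nabla\beta|+|(\beta\cdot\nabla)\beta|\le M\delta^{-1}\mathcal E .
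\end{equation}
We will use that $\|\mathcal E\|_{L^p(\Omega)}\le M\delta^{1/(2p)}\langle s\rangle^{-5/4}$ for $p\ge2$, and that $\int_0^\tau\langle s\rangle^{-5/4}dt\le C\delta$.

We have $P\beta=\beta-\nabla h$, where $\Delta h=\dv\beta$, $\partial_nh=0$ and $\int h=0$. Elliptic estimates in $W^{2,2}$ and $W^{2,4}$ give
\begin{equation}\label{h1}
\|\nabla h\|_{H^1}\le M\delta^{-1/4},\qquad\|\nabla h\|_\infty\le M\delta^{-3/8}\langle s\rangle^{-5/4}.
\end{equation}
Integrating first over the surfaces $\Gamma_\varrho$, we also find
$\|\nabla h\|^2=-(h,\dv\beta)\le M\sup_\varrho\|h\|_{L^1(\Gamma_\varrho)}\le M\|\nabla h\|$. With \eqref{trace} and \eqref{h1}, this yields
\begin{equation}\label{h2}
\sup_\varrho\|\nabla h\|_{L^2(\Gamma_\varrho)}\le M\delta^{-1/8}.
\end{equation}

\emph{Step 3. The residual.} Write $U(s)=PG(s)$, with $G$ tame and supported in $\omega_1$. Modulo gradients,
\[
Y_t-\Delta Y+(Y\cdot\nabla)Y-\Theta e_N\equiv F+R_1+R_2+R_3,
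\]
where
\begin{align*}
F&=\delta^{-2}\partial_sG+\delta^{-1}\big(-\Delta U+\curl U\times Y+(\partial_s+\Lie_U)X\big),\\
R_1&=\beta_t+\delta^{-1}\Lie_U\beta-\Delta\beta+(\beta\cdot\nabla)\beta,\\
R_2&=\curl\beta\times(PX-\nabla h),\\
R_3&=\curl X\times(P\beta+PX)-\Delta X-\Theta e_N .
\end{align*}
Likewise $\Theta_t-\Delta\Theta+Y\cdot\nabla\Theta=f+R_4$, where
\[
f=\delta^{-1}(\partial_s+U\cdot\nabla)\Theta,\qquad R_4=(P\beta+PX)\cdot\nabla\Theta-\Delta\Theta .
\]
The source $(F,f)$ is $\delta^{-1}$--tame and supported in $\overline\omega_1\times[\delta/2,7\delta/2]$.

Consider $R_1$. In normal coordinates, $U^i=U^i|_\Gamma+O(Md)$ and $U^d=-d\,\dv_\Gamma U+O(Md^2)$. The tangential components of $\delta^{-1}\Lie_U\beta$ are therefore
\[
\delta^{-3/2}\chi\,\big(\Lie_Ub-z(\dv_\Gamma U)\partial_zb\big)+O(M\delta^{-1}\mathcal E).
\]
Powers of $z$ occur here only for $|s|\le1$, and they are absorbed in $\mathcal E$ by increasing $M$. The normal component is $\delta^{-1}\sum_i\beta_i\partial_dU^i$. It equals $\partial_dq$ for a function $q$ which vanishes outside the collar, and the tangential derivatives of $q$ are $O(M\delta^{-1}\mathcal E)$. Finally, $\Delta\beta=\delta^{-3/2}\chi\,\partial_z^2b+O(M\delta^{-1}\mathcal E)$. By \eqref{BL} and \eqref{beta}, we obtain $|R_1-\nabla q|\le M\delta^{-1}\mathcal E$.

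Using \eqref{beta} and \eqref{h2} for the other terms, we find
\[
\|PR_1\|\le M\delta^{-3/4}\langle s\rangle^{-5/4},\qquad\|R_2\|\le M\delta^{-7/8}\langle s\rangle^{-5/4},\qquad\|R_3\|+\|R_4\|\le M\delta^{-1/4}.
\]

For a field $w$ tangent to $\Gamma$, one has $\Nav w=\curl w\times n+O(|w|)$ on $\Gamma$. Hence $\Nav(\nabla h)=O(|\nabla h|)$ and $\Nav\beta=-\delta^{-1}\partial_zb+O(|\beta|)$. By \eqref{BL}, the term $\delta^{-1}\Nav U$ is cancelled, and
\[
\|(\Nav Y,\partial_n\Theta)\|_{L^2(\Gamma)}\le M\big(\delta^{-1/2}\langle s\rangle^{-5/4}+\delta^{-1/8}\big).
\]
Integrating in time up to $\tau=\delta^{1/2}$, we conclude that
\begin{equation}\label{res}
\Res\big(\widehat Z,(F,f)\big)\le M\delta^{1/8}.
\end{equation}

Take $\widehat Z_2=(P\beta,0)$ in Lemma~\ref{stab}. By \eqref{Ubound}, \eqref{log} and \eqref{h1},
\begin{equation}\label{I}
\mathcal I\le C_1\log R+M\delta^{1/4},
\end{equation}
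where $C_1$ does not depend on $\Lambda_0$. At $t=\tau$ we have $\langle s\rangle\ge\delta^{-1/2}$, so that $\|\beta(\tau)\|\le M\delta^{3/8}$. By \eqref{cut},
\begin{equation}\label{end}
\widehat Z(0)=Z_0^*,\qquad\|\widehat Z(\tau)-Z_1\|\le1/(4R)+R\Lambda_0^{-1/2}+M\delta^{3/8}.
\end{equation}

\emph{Step 4. An admissible source.} Apply Lemma~\ref{alg} to $F$ on $(0,\tau)$, with parameter $\delta^{-2}$. Set
\[
\F=\Big(G_0+\sum_{j\geq1}\partial_t(\rho_jG_j),\ f\Big),\qquad
Y^\sharp=Y+\sum_{j\geq1}\Big(\rho_jw_j+\tilde\rho_j\,P\big((w_j\cdot\nabla)w_j\big)\Big),
\]
and $\widehat Z^\sharp=(Y^\sharp,\Theta)$. The endpoint values \eqref{end} are unchanged.

Recall that $\rho_j\rho_k=0$ for $j\ne k$, that $\tilde\rho_j'+\rho_j^2=1$, and that $\|\widehat Z\|_{H^1}\le\delta^{-C}$. The new interior residual is therefore the old one, plus the field in \eqref{algeq}, plus terms whose norm is at most
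\[
\delta^{-C}\Big(\sum_j|\rho_j|+\mu^{-1}\Big).
\]
The same expression bounds the change in $e_\Gamma$, and also $\|\nabla(Y^\sharp-Y)\|_\infty$. By \eqref{pulse}, if $\mu$ is a large fixed power of $1/\delta$, then \eqref{res} and \eqref{I} hold for $(\widehat Z^\sharp,\F)$. Moreover $\|\F\|_{C^2}\le\delta^{-C}$.

Once $M\delta^{1/4}\le1$, Lemma~\ref{stab} shows that every weak solution starting from $Z_0$ satisfies
\[
\sup_{[0,\tau]}\|Z-\widehat Z^\sharp\|\le R^{C_2}\big(R\Lambda_0^{-1/2}+M\delta^{1/8}\big),
\]
with $C_2$ independent of $\Lambda_0$. We first take $\Lambda_0=R^{2C_2+10}$, which fixes the exponents in $M$. We then take $K$ large. The right--hand side above is then at most $1/(4R)$, and the bound in \eqref{end} is at most $1/(2R)$. Since $\widehat Z^\sharp$ is continuous in time, the estimate of the proposition follows.

Finally, $(F,f)$ is an affine function of $\Pi_{\Lambda_0}Z_1$. By Lemma~\ref{alg}, $\F$ depends continuously on $Z_1$. \qed

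\section{Local controllability for the Boussinesq system}\label{sec4}

From now on, constants may also depend on $\overline Z$. They are uniform over the subintervals of $[0,T_0]$, which we translate to start at $0$ when convenient. The difference $z=Z-\overline Z$ solves
\[
z_t+\mathcal Az+Lz+B(z,z)=P\F,\qquad Lz=B(\overline Z,z)+B(z,\overline Z)-\mathcal Cz,
\]
and satisfies the corresponding energy inequality. We have
\begin{equation}\label{L}
\|Lz\|+\|L^*z\|\le C\|z\|_1,\qquad|(Lz,z)|\le C\|z\|^2 .
\end{equation}
The adjoint equation $-\Psi_t+\mathcal A\Psi+L^*\Psi=0$, for $\Psi=(\varphi,\psi)$, reads
\begin{equation}\label{adj}
\left\{\begin{array}{l}
-\varphi_t-\Delta\varphi-(\overline y\cdot\nabla)\varphi+\sum_i\varphi_i\nabla\overline y_i+\psi\nabla\overline\theta+\nabla\pi=0,\quad\nabla\cdot\varphi=0,\\
-\psi_t-\Delta\psi-\overline y\cdot\nabla\psi=\varphi_N,
\end{array}\right.
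\end{equation}
with the boundary conditions of \eqref{sys}. Its coefficients are smooth, and we use the usual parabolic smoothing estimates freely.

We recall the Carleman inequality of Fursikov and Imanuvilov \cite{FI}. There is $\eta\in C^\infty(\overline\Omega)$, positive in $\Omega$ and zero on $\Gamma$, whose critical points all lie in $\omega_0$. Let $\alpha=e^{2\lambda\|\eta\|_\infty}-e^{\lambda\eta}$, with $\lambda\geq1$ large and fixed. Let $I=(t_-,t_+)$ have length at most $1$, and let $\sigma(t)=s/((t-t_-)(t_+-t))$ with $s\ge C|I|$. For $g$ vanishing near $\Gamma$,
\begin{equation}\label{carl}
\iint_{\Omega\times I}e^{-2\sigma\alpha}\big(\sigma^3|g|^2+\sigma|\nabla g|^2\big)\le C\iint_{\Omega\times I}e^{-2\sigma\alpha}|g_t-\Delta g|^2+C\iint_{\omega_0\times I}e^{-2\sigma\alpha}\sigma^3|g|^2 .
\end{equation}
By the classical elliptic version, applied at each time, \eqref{carl} also holds with $\Delta g$ in place of $g_t-\Delta g$.

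\begin{lemma}\label{obs}
There is $C_0$ such that, if $M\ge\exp(C_0\tau^{-3})$, every solution of \eqref{adj} on $[0,\tau]$ satisfies
\[
\|\Psi(0)\|\le M^2\|\Psi\|_{L^2(\omega_0\times(\tau/8,3\tau/8))}+M^{-1}\|\Psi(\tau)\| .
\]
\end{lemma}

\begin{proof}
We reverse time, so that the equation is forward, the observation interval is $I=(5\tau/8,7\tau/8)$, and $\|\Psi(\tau)\|$ is to be estimated. We may assume $\Psi(\tau)\ne0$. As in \cite{BT}, consider the quotient $q=\|\Psi\|_1^2/\|\Psi\|^2$. By \eqref{L},
\[
q'=-2\,\frac{\|(\mathcal A-q)\Psi\|^2+((\mathcal A-q)\Psi,L^*\Psi)}{\|\Psi\|^2}\le Cq,\qquad\big|(\log\|\Psi\|)'+q\big|\le C .
\]
Let $\Lambda=C'\tau^{-1}\log M$. If $q(\tau/2)\ge\Lambda$, then $q\ge c\Lambda$ on $(0,\tau/2)$. Hence $\|\Psi(\tau)\|\le Ce^{-c\Lambda\tau}\|\Psi(0)\|\le M^{-1}\|\Psi(0)\|$ for a suitable $C'$, and we are done.

Otherwise $q\le C\Lambda$ on $[\tau/2,\tau]$. For $t\in I$, smoothing then gives
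\begin{equation}\label{H2}
\|\Psi(t)\|_{H^2}\le C\Lambda\|\Psi(t-1/\Lambda)\|\le C\Lambda\|\Psi(t)\| .
\end{equation}
Since $\eta$ is comparable to $d$, \eqref{trace} shows that, for $r=c\Lambda^{-1/2}$ with $c$ small,
\begin{equation}\label{mass}
\int_{\{\eta\ge2r\}}|\Psi(t)|^2\ge\tfrac12\|\Psi(t)\|^2 .
\end{equation}

Let $g=(\varphi,\curl\varphi,\psi)$. We have $|\Delta\varphi|\le C|\nabla g|$. By \eqref{adj}, the heat operator applied to $\curl\varphi$ or to $\psi$ is bounded by $C(|g|+|\nabla g|)$. Multiply $g$ by a cutoff which vanishes near $\Gamma$, equals $1$ on $\{\eta\ge r\}$, and has derivatives of order $k\le2$ bounded by $Cr^{-k}$. Apply the two versions of \eqref{carl} with $s=\Lambda^{3/4}|I|^2$, so that $\sigma\ge\Lambda^{3/4}$, and absorb the lower order terms.

Let $\alpha_*$ be the value of $\alpha$ on $\{\eta=2r\}$. Then $\alpha\le\alpha_*$ on $\{\eta\ge2r\}$, and $\alpha\ge\alpha_*+r$ on $\{\eta\le r\}$. Using \eqref{mass}, we get
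\[
\int_Ie^{-2\sigma\alpha_*}\|\Psi\|^2dt\le Cr^{-4}e^{-2r\Lambda^{3/4}}\int_Ie^{-2\sigma\alpha_*}\|\Psi\|_{H^2}^2\,dt+C\int_I\|\Psi\|^2_{H^1(\omega_0)}\,dt .
\]
By \eqref{H2}, the first term on the right is absorbed when $C_0$, and hence $\Lambda$, is large. In the second term we use
\[
\|\Psi\|_{H^1(\omega_0)}^2\le C\|\Psi\|_{L^2(\omega_0)}\|\Psi\|_{H^2}\le C\tau^{-1}\|\Psi\|_{L^2(\omega_0)}\|\Psi(0)\| .
\]
Restricting the left--hand side to the middle half of $I$, we obtain
\[
\|\Psi(\tau)\|^2\le e^{C\Lambda^{3/4}}\|\Psi\|_{L^2(\omega_0\times I)}\|\Psi(0)\| .
\]
If $C_0$ is large, then $e^{C\Lambda^{3/4}}\le M$, and Young's inequality concludes the proof.
\end{proof}

\begin{lemma}\label{step}
There are $\nu>0$ and $C_*>0$ with the following property. If $\|z_0\|\le\eps\le\exp(-C_*\tau^{-3})$, there is an admissible source $\F\in C_c^\infty(\omega\times(0,\tau))$, with $\|\F\|_{C^2}\le\eps^{1/4}$, such that every weak solution with $z(0)=z_0$ satisfies $\|z(\tau)\|\le\eps^{1+\nu}$.
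\end{lemma}

\begin{proof}
Let $M=\eps^{-4\nu}$ and $\mu=\eps^{-1/40}$. The exponents $C$ in the factors $M^C$ below do not depend on $\nu$. We fix $\nu$ so small that $M^{C+1}\le\mu^{1/4}$ for all of them, and then we take $C_*$ large.

Apply Lemma~\ref{obs} on $[0,\tau/4]$. By the Hahn--Banach theorem, there is $\F_1$, supported in $\omega_0\times(\tau/32,3\tau/32)$ and of $L^2$ norm at most $M^2$, such that every adjoint solution satisfies
\[
\Big|(z_0/\eps,\Psi(0))+\int(\F_1,\Psi)\,dt\Big|\le M^{-1}\|\Psi(\tau/4)\| .
\]
Let $(F,f)$ be a space--time mollification of $\F_1$ at scale $M^{-3}$. It is $M$--tame. Apply Lemma~\ref{alg} to $F$ on $(0,\tau/4)$, and define
\[
\F=\Big(\eps G_0+\sqrt\eps\sum_{j\ge1}\partial_t(\rho_jG_j),\ \eps f\Big),\qquad w=\sqrt\eps\sum_{j\ge1}\rho_j\,(w_j,0).
\]
By \eqref{pulse}, $\|\F\|_{C^2}\le M^C\sqrt\eps\,\mu^{13/2}\le\eps^{1/4}$.

For $\widehat Z=\overline Z+w$, both $e$ and $e_\Gamma$ are at most $M^C\sum_j(\sqrt\eps\,|\rho_j|+\eps\rho_j^2+\eps)$. Lemma~\ref{stab} and \eqref{pulse} give
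\begin{equation}\label{zw}
\|z-w\|_{L^\infty(\HH)\cap L^2(\VV)}\le M^C\sqrt\eps\,\mu^{-1/4},\qquad\|w\|_{L^2(\VV)}\le M^C\sqrt\eps .
\end{equation}

Let $t_*\in[\tau/2,\tau]$, and let $\Psi$ solve \eqref{adj} on $[0,t_*]$ with $\|\Psi(t_*)\|_1\le1$. Then $\Psi$ is bounded in $L^\infty(\VV)\cap H^1(\HH)$, and $\|\partial_t^k\Psi\|\le C_k\tau^{-k}$ on $[0,\tau/4]$. We have
\[
(z(t_*),\Psi(t_*))=(z_0,\Psi(0))+\int_0^{t_*}(\F,\Psi)\,dt-\int_0^{t_*}(B(z,z),\Psi)\,dt .
\]
We simplify the right--hand side in three steps.
\begin{itemize}
\item Since $|(B(a,b),\Psi)|\le C\|a\|_1\|b\|_1\|\Psi\|_1$, estimate \eqref{zw} allows us to replace $B(z,z)$ by $B(w,w)$. The error is at most $M^C\eps\mu^{-1/4}$.
\item Since $\rho_j^2=1-\tilde\rho_j'$, an integration by parts replaces $\rho_j^2$ by $1$ in $B(w,w)$. The error is at most $M^C\eps/\mu$.
\item Integrating by parts up to the fortieth primitive of $\rho_j$, we see that the terms $\sqrt\eps\,\partial_t(\rho_jG_j)$ contribute at most $M^C\sqrt\eps\,\mu^{-40}=M^C\eps^{3/2}$.
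\end{itemize}
By \eqref{algeq}, what remains is $(z_0,\Psi(0))+\eps\int((F,f),\Psi)\,dt+O(\eps/M)$. Replacing $(F,f)$ by $\F_1$ costs $C\eps M^2M^{-3}$. By the choice of $\F_1$, we conclude that
\[
\|z(t_*)\|_{\VV'}\le C\eps/M\qquad\text{for all }t_*\in[\tau/2,\tau].
\]

On this interval the source vanishes. Since $2M\|z\|^2\le\|z\|_1^2+M^2\|z\|_{\VV'}^2$, the energy inequality gives
\[
\tfrac d{dt}\|z\|^2\le-M\|z\|^2+C\eps^2 .
\]
We integrate from a suitable time in $(\tau/2,3\tau/4)$, at which $\|z\|\le1$ by \eqref{zw}. This gives $\|z(\tau)\|^2\le e^{-M\tau/4}+C\eps^2/M$. For $C_*$ large we have $M\tau\ge\eps^{-2\nu}$, and the right--hand side is at most $\eps^{2+2\nu}$.
\end{proof}

\begin{proposition}\label{local}
There is $C$ with the following property. If $[t_0,t_0+\tau]\subset[0,T_0]$ and $\|Z_0-\overline Z(t_0)\|\le\exp(-C\tau^{-3})$, there are an admissible source with $\|\F\|_{C^2}\le1$ and a weak solution going from $Z_0$ at time $t_0$ to $\overline Z(t_0+\tau)$ at time $t_0+\tau$.
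\end{proposition}

\begin{proof}
For $k\ge0$, put $\tau_k=c\tau(1+\nu)^{-k/3}$, where $c$ is such that $\sum\tau_k=\tau$. Put $\eps_k=\exp(-C_*\tau_k^{-3})$, so that $\eps_{k+1}=\eps_k^{1+\nu}$. With $C=C_*c^{-3}$, we can apply Lemma~\ref{step} on consecutive intervals of lengths $\tau_k$. The sources are compactly supported in these intervals and tend to $0$ in $C^2$, so their sum is admissible. By Lemma~\ref{stab}, the norm of $z$ in $L^\infty(\HH)\cap L^2(\VV)$ on the $k$-th interval is at most $C\eps_k^{1/4}$. The concatenation is therefore a weak solution, and $z(t_0+\tau)=0$.
\end{proof}

\section{Global controllability at polynomial cost}

Proposition~\ref{local} requires an exponentially small error, while Proposition~\ref{approx} only provides a polynomially small one at polynomial cost. The following lemma bridges the gap. We set
\[
\Lambda=T^{-9},\qquad\Pi=\Pi_\Lambda .
\]

\begin{lemma}\label{cone}
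Let $T$ be small. Let $Z$ be a weak solution without source on $[t',t'']$, where $t''-t'\le2T^5$. Assume that $z=Z-\overline Z$ satisfies $\|z(t')\|\le\Lambda^{-2}$ and $\Pi z(t'')=0$. Then
\[
\|\Pi z(t')\|\le\|z(t')-\Pi z(t')\|,\qquad\|z(t'')\|\le2e^{-\Lambda(t''-t')}\|z(t')\| .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{stab}, $\|z\|\le C\Lambda^{-2}$ on $[t',t'']$. Let $p=\Pi z$ and $q=z-p$. We have $\|\nabla p\|_\infty\le C\|p\|_{H^4}\le C\Lambda^2\|z\|\le C$. Hence $|(B(z,z),p)|\le C\|z\|^2$. By \eqref{L}, we also have $|(Lz,p)|\le C\Lambda^{1/2}\|z\|^2$. Test the equation against $p$, and subtract the result from the energy inequality for $z$. This gives
\[
\Big|\tfrac12\tfrac d{dt}\|p\|^2+\|p\|_1^2\Big|\le C\Lambda^{1/2}\|z\|^2,\qquad\tfrac12\tfrac d{dt}\|q\|^2+\|q\|_1^2\le C\Lambda^{1/2}\|z\|^2 .
\]
Recall that $\|p\|_1^2\le\Lambda\|p\|^2$ and $\|q\|_1^2\ge\Lambda\|q\|^2$. The functions $\mathsf P=e^{2\Lambda(t-t')}\|p\|^2$ and $\mathsf Q=e^{2\Lambda(t-t')}\|q\|^2$ therefore satisfy
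\[
\mathsf P'\ge-C\Lambda^{1/2}S,\qquad\mathsf Q'\le C\Lambda^{1/2}S,\qquad\text{where } S=\sup_{[t',t'']}(\mathsf P+\mathsf Q).
\]
For small $T$ we have $C\Lambda^{1/2}(t''-t')\le2CT^{1/2}\le1/4$. Since $\mathsf P(t'')=0$, it follows that $\mathsf P\le S/4$ and $\mathsf Q\le\mathsf Q(t')+S/4$. Thus $S\le2\mathsf Q(t')$ and $\mathsf P(t')\le\mathsf Q(t')/2$, which proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}]
It is enough to treat $T\le T_1$, with $T_1$ small and independent of $Z_0$. For larger $T$, one reaches $\overline Z$ at time $T_1$ and then follows it.

\emph{Step 1. A family of sources.} Let a weak solution evolve from $Z_0$ without source. There is $t_0\in(0,T/4)$ with $\|Z(t_0)\|_1\le CT^{-1/2}\|Z_0\|$. Put
\[
\varrho=\tfrac12\Lambda^{-2},\qquad\mathcal B=\{a\in\Pi\HH:\ \|a\|\le\varrho\},\qquad R=C(1+\|Z_0\|)\,T^{-18}.
\]
We take $C$ so large that $1/R\le\varrho/4$, that $\|Z(t_0)\|_1\le R$, and that $\|\overline Z(t)+a\|_1\le R$ for all $t$ and all $a\in\mathcal B$. Let $K_0$ be the exponent of Proposition~\ref{approx}. Set $t_1=t_0+R^{-K_0}$ and $t_2=t_1+T^5$. Then $t_2\le T/2$.

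For $a\in\mathcal B$, let $\F_a$ be the source given by Proposition~\ref{approx} on $[t_0,t_1]$, for the initial state $Z(t_0)$ and the target $\overline Z(t_1)+a$. Extend it by zero to $[t_0,t_2]$. It depends continuously on $a$, and $\|\F_a\|_{C^2}\le R^{K_0^2}$.

Consider any weak solution on $[t_0,t_2]$ with this initial state and this source. It satisfies $\|z(t)-a\|\le\varrho/3$ for $t\le t_1$ close to $t_1$. Choose such a time $t'<t_1$, after which the source vanishes and from which the energy inequality holds. Lemma~\ref{cone} then has two consequences.
\begin{itemize}
\item[(i)] If $\|a\|=\varrho$, then $\Pi z$ does not vanish on $[t_1,t_2]$. Indeed, $\|\Pi z(t')\|\ge2\varrho/3$, whereas $\|z(t')-\Pi z(t')\|\le\varrho/3$.
\item[(ii)] If $\Pi z(t_2)=0$, then $\|z(t_2)\|\le e^{-\Lambda T^5}=e^{-1/T^4}$.
\end{itemize}

\emph{Step 2. Exact cancellation of the low modes.} Weak solutions are not known to depend continuously on $a$ if $N=3$, so we use Galerkin approximations. Let $Z_a^k$ be the approximation on $[t_0,t_2]$ built on the first $k$ eigenfunctions of $\mathcal A$. The map
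\[
f_k(a,t)=\Pi\big(Z_a^k(t)-\overline Z(t)\big)
\]
is continuous on $\mathcal B\times[t_1,t_2]$.

Let $k\to\infty$ and $a_k\to a$. By the usual compactness argument, a subsequence of $Z_{a_k}^k$ converges to a weak solution with source $\F_a$, and the projections by $\Pi$ converge uniformly in time. Arguing by contradiction with Step~1, we deduce that, for large $k$,
\[
\|f_k(a,t_1)-a\|\le\varrho/2\ \text{ on }\mathcal B,\qquad f_k\ne0\ \text{ on }\partial\mathcal B\times[t_1,t_2].
\]
By homotopy invariance, $f_k(\cdot,t_2)$ has Brouwer degree $1$ at $0$. So it vanishes at some $a_k\in\mathcal B$. Passing to the limit once more, we obtain $a\in\mathcal B$ and a weak solution with source $\F_a$ such that $\Pi z(t_2)=0$.

\emph{Step 3. Conclusion.} By (ii), $\|z(t_2)\|\le e^{-1/T^4}$. If $T_1$ is small, Proposition~\ref{local} applies on $[t_2,T]$. We have thus joined $Z_0$ to $\overline Z(T)$ with an admissible source whose $C^2$ norm is at most $R^{K_0^2}$. Lemma~\ref{conv} turns it into reduced controls of norm at most $CR^{2K_0^2}$. This proves the theorem with $K=36K_0^2$.
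\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Choose $\xi\in C_c^\infty(\Omega\setminus\overline\omega)$ with $(\theta_0-\overline\theta(0),\xi)\ne0$, and let $m$ be the norm of the controls. The energy inequality gives $\|Z(t)\|\le C(1+mT)$, where $C$ now depends on $Z_0$. For small $T$,
\[
c\le|(\theta(T)-\theta_0,\xi)|=\Big|\int_0^T(\theta,\Delta\xi+y\cdot\nabla\xi)\,dt\Big|\le CT(1+mT)^2 .
\]
Hence $m\ge cT^{-3/2}$. In the linearization at $0$, the temperature solves the Neumann heat equation with source $v$. If $\theta(T)=0$, then
\[
(\theta_0,e^{T\Delta}\xi)=-\int_0^T(v,e^{(T-t)\Delta}\xi)\,dt .
\]
The left--hand side tends to $(\theta_0,\xi)\ne0$ as $T\to0$. Gaussian bounds give $\|e^{t\Delta}\xi\|_{L^2(\omega)}\le Ce^{-c/t}$, and the second claim follows.
\end{proof}

\noindent\textbf{Some open problems.} The optimal exponent in Theorem~\ref{thB} is unknown, and our upper bound is far from the lower bound of Proposition~\ref{lower}. We also do not know whether, in dimension three, a polynomial cost can be achieved by strong solutions.

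The linear friction law is used in an essential way in Lemma~\ref{layer}. It would be natural to treat the nonlinear laws of \cite{Mon} and, above all, no--slip walls. The degree argument above does not rely on the form of the boundary condition. The main question is therefore whether the approximate controllability proved in \cite{HLZ} holds at polynomial cost.

\end{document}
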